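# Noise-Adaptive Distance-Free Muon: Covariance-Optimal Last-Iterate Rates under Star-Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance-Free Muon minimizes smooth star-convex functions at the last-iterate rate $\widetilde O(T^{-1/3})$ without knowing the distance $D$ to a minimizer or the noise level. We show that the same assumptions permit $\widetilde O(T^{-1/2})$ in every norm, with no horizon input, and we determine how the rate depends on the noise. In Muon's spectral geometry our statistical term is $\widetilde O(Dw/\sqrt T)$, where $w$ is the expected dual norm of a Gaussian matrix with the unknown noise covariance. For every covariance and large $T$, this is optimal up to logarithms, even among methods that know both $D$ and the covariance. For Gaussian noise with fixed covariance, the same conclusion holds in every norm. The two remaining terms trade exact-gradient speed against sensitivity to rare noise. We prove that this trade-off is optimal up to constants for every moment order $p\ge2$. Once the noise has more than two moments, not knowing the distance and the noise costs only logarithms in the leading term.

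## 1 Introduction

Muon takes its direction from a linear minimization oracle (LMO) over the spectral-norm ball (Jordan et al., 2024). Its star-convex analysis by Kovalev (2025) needs the distance $D$ to a minimizer. *Distance-Aware Muon* (Anonymous, 2026, Theorem 3.1) removes that input. Started at its reference point and given the smoothness $L$ and horizon $T$, its algorithm DF-Muon satisfies

$$\mathbb E[f(x_{T+1})-f(x^\star)]=\widetilde O\left(\frac{LD^2+Ds_\sigma}{T^{1/3}}+\frac{s_\sigma^2/L}{T^{2/3}}\right).\tag{1}$$

Here $s_\sigma=\rho\sigma$ is the Euclidean noise level multiplied by a norm-equivalence constant.

Averaging $T$ stochastic gradients at one point gives a dual-norm error of order $T^{-1/2}$, with a coefficient that can be much smaller than $s_\sigma$. This suggests the following question.

> *Can a method that knows neither the distance nor the noise optimize as accurately as a single gradient can be estimated?*

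**Why the covariance matters.** Let $w(\Sigma)=\mathbb E\|\Gamma\|_*$ for $\Gamma\sim\mathcal N(0,\Sigma)$. On $d\times d$ matrices, consider the noise $\zeta=e_1\xi^\top+\xi'e_1^\top$ with independent $\xi,\xi'\sim\mathcal N(0,I/d)$. Then $w\le2$, whereas $s_\sigma=\sqrt{2d}$. The one-sided Shampoo quantities $\operatorname{tr}[(\mathbb E\zeta\zeta^\top)^{1/2}]$ and $\operatorname{tr}[(\mathbb E\zeta^\top\zeta)^{1/2}]$ are also at least $\sqrt d$. Even a bound $Ds_\sigma/\sqrt T$ can therefore overstate the sample complexity by a factor of order $d$.

**Contributions.**

1. **A faster, covariance-adaptive guarantee.** For a chosen exponent $a\in(0,1]$, Theorem 3.1 gives, for all $T\ge1$ and $p\in[2,\infty]$ simultaneously,
$$\mathbb E[f(x_{T+1})-f(x^\star)]\le\frac{18LD^2}{T^a}+\widetilde O\left(\frac{Dw}{\sqrt T}\right)+\frac{48\nu_p^2}{aL\,T^{2-a-2/p}}.$$
Here $\nu_p$ is the $L_p$ size of the noise in the dual norm. In the spectral geometry this needs only the assumptions behind (1). In an arbitrary norm it holds for Gaussian noise with fixed covariance, and for general noise with $s_\sigma$ in place of $w$.
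2. **Optimality for each covariance.** Theorem 4.1 matches the middle term, up to logarithms, for every norm and covariance once $T$ is large.
3. **The exact price of unknown noise.** Theorem 4.2 shows that any method achieving the first term must pay the third.

**Table 1.** Stochastic star-convex last-iterate guarantees, with logarithms omitted.

| Method | Norm | Added assumption | Inputs | Bound |
|---|---|---|---|---|
| Kovalev (2025) | any | none | $L,D,\sigma$, accuracy | order $T^{-1/3}$ |
| Qian et al. (2025) | any | mean-squared smoothness | $D,T$ | $(\rho LD^2+Ds_\sigma)/\sqrt T$ |
| DF-Muon | any | none | $L,T$ | (1) |
| Rule A, $a=\frac12$ | any | none | $L$ | $(LD^2+Ds_\sigma+s_\sigma^2/L)/\sqrt T$ |
| Rule B, $a=\frac12$ | spectral | none | $L$ | $(LD^2+Dw+w^2/L)/\sqrt T$ |
| Rule B, $a=1-\frac1p$ | spectral | $\nu_p<\infty$ | $L$ | $Dw/\sqrt T+(LD^2+\nu_p^2/L)/T^{1-1/p}$ |
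| Rule C, $a=1$ | any | fixed Gaussian noise law | $L$ | $Dw/\sqrt T+(LD^2+w^2/L)/T$ |

## 2 Problem Setup and Oracle Information Pattern

Let $\mathcal E$ be a finite-dimensional inner-product space with a further norm $\|\cdot\|$, unit ball $\mathbb B$, and dual norm $\|\cdot\|_*$. Fix a measurable LMO $s(m)\in\arg\min_{s\in\mathbb B}\langle m,s\rangle$. Let $\rho$ satisfy $\|v\|_*\le\rho\|v\|_2$, or equivalently $\|x\|_2\le\rho\|x\|$.

The *spectral geometry* is $\mathcal E=\prod_j\mathbb R^{d_j\times d_j'}$ with $\|X\|=\max_j\|X^{(j)}\|_{\rm op}$. Its dual norm is the sum of the nuclear norms, and we put $n=\sum_j(d_j+d_j')$. The $\ell_\infty$ and Euclidean norms are special cases.

We use the three assumptions of Anonymous (2026).

**Assumption 2.1 (Smoothness).** For some $L>0$ and all $x,y$, $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$.

**Assumption 2.2 (Oracle).** A query at $x$ uses fresh randomness and returns $\nabla f(x)+\zeta(x)$, where $\mathbb E\zeta(x)=0$ and $\mathbb E\|\zeta(x)\|_2^2\le\sigma^2$.

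**Assumption 2.3 (Star-convexity).** Some minimizer $x^\star$ satisfies $f(x)-f(x^\star)\le\langle\nabla f(x),x-x^\star\rangle$ for all $x$.

**Quantities used only in the analysis.** Fix a reference point $c$ and put $D=\|x^\star-c\|$ and $s_\sigma=\rho\sigma$. Let $\Sigma(x)$ be the covariance of $\zeta(x)$, and let $\mathcal C$ be the closed convex hull of these covariances. For $p\in[2,\infty]$, define

$$w=\sup_{\Sigma\in\mathcal C}w(\Sigma),\qquad \nu_p=\sup_x\big\|\,\|\zeta(x)\|_*\big\|_{L_p}.$$

Both $w$ and $\nu_2$ are at most $s_\sigma$, while $\nu_p$ may be infinite for $p>2$. If the covariance is constant, then $w=w(\Sigma)$. For one matrix block, a bound $\mathbb E\zeta(x)\zeta(x)^\top\preceq S$ gives $w\le\operatorname{tr}S^{1/2}$ by concavity of the trace square root.

**Order of information.** Each round draws a gradient $G_k$, chooses a direction $s_k$ and radius $R_k$, and then draws a second gradient $G_k'$ at the same point. The second sample evaluates the decision without bias. The difference $G_k'-G_k$ contains only noise.

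## 3 Noise-Adaptive Distance-Free Muon under Star-Convexity

### 3.1 From observed noise to a radius and a direction

Fix $a\in(0,1]$ and put $\gamma_k=Lk^{2-a}$. Given the running scalar $\lambda_{k-1}\ge0$, define

$$\psi_k(R)=\frac{\gamma_k}2R^2+3\lambda_{k-1}R+\int_0^R\lambda_{k-1}\log\Big(1+\frac{k\gamma_kt}{\lambda_{k-1}}\Big)\,dt.$$

The integral is zero when $\lambda_{k-1}=0$.

**Algorithm 1.** Input $c,L,a$. Set $x_1=c$, $\theta_0=0$ and $B_0=\lambda_0=0$. For $k=1,2,\dots$:

1. Draw $G_k$ at $x_k$ and form the momentum $m_k=\theta_{k-1}+kG_k$.
2. Choose $s_k\in\mathbb B$ by Rule A, B or C below.
3. Solve the scalar convex problem
$$R_k=\arg\min_{R\ge0}\big\{(B_{k-1}+k\langle G_k,s_k\rangle)R+6LkR^2+\psi_k(R)\big\}.$$
4. Set $x_{k+1}=(1-\beta_k)x_k+\beta_k(c+R_ks_k)$ with $\beta_k=2/(k+1)$.
5. Draw $G_k'$ at $x_k$. Put $\delta_k=k(G_k'-G_k)$, $b_k=k\langle G_k',s_k\rangle$ and $e_k=\langle\delta_k,s_k\rangle$.
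6. Set $\theta_k=\theta_{k-1}+kG_k'$, $B_k=B_{k-1}+b_k$ and $\lambda_k=(\lambda_{k-1}^2+e_k^2)^{1/2}$.

Note that $\theta_k=m_k+\delta_k$.

**Rule A (any norm).** Put $\eta_k=\rho^{-1}(\sum_{i<k}\|\delta_i\|_2^2)^{1/2}$. Obtain $s_k$ by $k$ Frank–Wolfe steps, with stepsizes $2/(i+2)$ for $i=0,\dots,k-1$, applied to $\langle m_k,s\rangle+\frac{\eta_k}2\|s\|_2^2$ over $\mathbb B$.

**Rule B (spectral geometry).** Regard $X\in\mathcal E$ as one block-diagonal matrix, and define the symmetric $n\times n$ matrices

$$\widehat X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.$$

A subscript $12$ denotes the upper-right block. The function $\operatorname{sign}$ acts on eigenvalues, with $\operatorname{sign}0=0$. Put $\kappa=4+\log n$ and $\Lambda_1=0$, and choose

$$W_k=\operatorname{sign}(\widehat m_k+J\Lambda_k),\qquad s_k=-(W_k)_{12}.$$

At the end of the round, compute

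$$W_k'=\operatorname{sign}(\widehat\theta_k+J\Lambda_k),\qquad Y_k=(W_k'-W_k)_{12},\qquad\omega_k=\langle\delta_k,Y_k\rangle,$$

$$\Lambda_{k+1}=\Lambda_k+\frac1\kappa\Lambda_k^{1/2}\widehat Y_k^2\Lambda_k^{1/2}+\frac{\omega_k}nI.$$

Each $\Lambda_k$ commutes with $J$, and all these matrices split over layers. A round costs two orthogonalizations and one matrix square root per layer.

**Rule C (any norm).** Draw one more gradient $G_k''$ at $x_k$ and make the single LMO call

$$s_k=s\big(m_k+k^{3/2}(G_k-G_k'')\big).$$

With exact gradients, all three rules return an LMO direction for the momentum $m_k$.

### 3.2 Last-iterate guarantee

**Theorem 3.1 (Noise-adaptive last-iterate convergence).** *Let Assumptions 2.1–2.3 hold. There is a universal constant $C$ such that, for every $T\ge1$ and $p\in[2,\infty]$, Algorithm 1 satisfies*

$$\mathbb E[f(x_{T+1})-f(x^\star)]\le\frac{18LD^2}{T^a}+\frac{CD\,\Xi_T}{\sqrt T}+\frac{48\nu_p^2}{aL\,T^{2-a-2/p}},\tag{2}$$

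*where:*

- *$\Xi_T=s_\sigma\log(2T)$ for Rule A, in any norm;*
- *$\Xi_T=w\,(\log(2T)+\log^{3/2}n)$ for Rule B, in the spectral geometry;*
- *$\Xi_T=w\log(2T)$ for Rule C, in any norm, if $\zeta(x)\sim\mathcal N(0,\Sigma)$ for one unknown $\Sigma$ and all $x$.*

*In the last two cases, $\nu_2\le3w$. The first $T$ rounds use at most $3T$ gradients.*

The rows of Table 1 follow by substitution. For its last row, take $p=2+\log T$ and use the Gaussian moment bound $\nu_p=O(\sqrt p\,w)$.

Rule A makes several LMO calls per round. Batching brings it within the computational budget of DF-Muon, whose horizon is prescribed.

**Corollary 3.2 (Equal gradient and LMO budgets).** *Let Assumptions 2.1–2.3 hold in any norm, and fix $b\in(0,\frac12]$ and $N\ge2$. With at most $N$ gradients and $N$ LMO calls, and without knowing $D$ or $\sigma$, one obtains a last iterate with expected suboptimality*

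$$O\left(\frac{LD^2}{N^b}+\frac{Ds_\sigma\log N}{\sqrt N}+\frac{s_\sigma^2}{bL\,N^{1-b}}\right).$$

The choice $b=\frac13$ keeps the outer terms of (1), without logarithms, and improves its middle term. The choice $b=\frac12$ improves the overall exponent.

**From regret to the last iterate.** The analysis of DF-Muon bounds the distance between the momentum and the current gradient. Balancing its lag against its variance produces $T^{-1/3}$. We never estimate that distance. We bound the last-iterate gap by one regret for the radius and one for the direction. Apart from the quadratic cost of the radius $D$, both regrets are controlled by noise alone, so no norm-equivalence constant multiplies $L$.

## 4 Matching Lower Bounds

Both results below use convex instances and allow arbitrary randomized methods with access to the gradient oracle. Let $\rho'$ satisfy $\|x\|\le\rho'\|x\|_2$.

**Theorem 4.1 (Every norm and every covariance).** *Fix a norm, $\Sigma\succeq0$ and $L,D>0$, all known to the method. Suppose it makes $N$ queries with noise $\mathcal N(0,\Sigma)$. Over convex $L$-smooth functions with a minimizer within distance $D$ of $c$, its worst-case expected suboptimality is at least*

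$$\frac{Dw(\Sigma)}{7\sqrt N}-\frac{4\rho^3\rho'\operatorname{tr}\Sigma}{LN}.$$

**Theorem 4.2 (Price of unknown noise).** *Fix a norm, $L>0$ and $K\ge8$. Suppose an $N$-query method has expected suboptimality at most $LD^2/K$ on every convex $L$-smooth problem with exact gradients, where $D$ is the distance from $c$ to a minimizer. For every $p\in[2,\infty]$ and $\nu>0$, there is a convex $L$-smooth problem with $D=0$ and $\nu_p\le\nu$ on which its expected suboptimality is at least*

$$\frac{K\nu^2}{256\,L\,N^{2-2/p}}.$$

Take $K=T^a/18$ and $N=\Theta(T)$. For fixed $a$ and large $T$, the third term of (2) is then unavoidable up to a constant factor.

There is thus a transition at two moments. For $p=2$, the outer terms of (2) cannot both be $o(T^{-1/2})$. For $p>2$, the choice $a=1-1/p$ makes both of lower order, and the covariance term dominates.

## 5 Related Work

**Muon under star-convexity.** The closest work is Anonymous (2026), from which we take the recentered update and the idea of learning its radius by follow-the-regularized-leader. Kovalev (2025) and Qian and Richtárik (2026) obtain the exponent $1/3$ with a supplied distance. Qian et al. (2025) reach $1/2$ with a supplied distance and a stronger oracle. In the Euclidean norm, the exponent $1/2$ is known for SGD (Gower et al., 2021).

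**Distance adaptation and online learning.** The radius–direction split is due to Cutkosky and Orabona (2018). We combine it with optimism (Rakhlin and Sridharan, 2013) and gradient queries at averaged points (Cutkosky, 2019). Pethick et al. (2026) connect such schemes to Muon. Our radius rule realizes the trade-off between squared comparator and squared largest gradient found by Cutkosky and Mhammedi (2024); see also Zhao et al. (2026). Theorem 4.2 uses the rare-event technique of Carmon and Hinder (2024), Attia and Koren (2024), and Khaled and Jin (2024).

**Direction rules.** Rule A follows conditional gradient sliding (Lan and Zhou, 2016). Rule C is a perturbed-leader method (Kalai and Vempala, 2005) in the spirit of random playout (Rakhlin et al., 2012), with the oracle supplying the perturbation.

Rule B builds on the augmented-matrix orthogonalization of Jiang et al. (2026), whose regret has the one-sided form of An et al. (2025). Its block matrix is the one used in the sign-function method for Sylvester equations (Roberts, 1980). Rademacher regret bounds such as Lemma C.6 were developed by Foster et al. (2017), nonconstructively for this norm. Lemma C.3 is close to a matrix inequality of Xie et al. (2025).

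## 6 Conclusion and Limitations

The assumptions of DF-Muon permit the exponent $1/2$. In Muon's geometry they also permit a statistical term that is optimal, up to logarithms, for each unknown covariance.

The guarantees concern a new algorithm, hold in expectation, and assume a valid $L$ and exact linear algebra. Outside the spectral geometry, covariance adaptation is proved only for a fixed Gaussian noise law. Theorem 4.1 is informative beyond a dimension-dependent horizon. We do not optimize logarithms, pursue acceleration beyond $LD^2/T$, or report experiments.

## A Guide to the Supplement

Appendix B reduces Theorem 3.1 to a bound on the direction regret. Appendix C proves that bound for each rule and completes the theorem. Appendix D proves the lower bounds. Throughout,

$$\Delta_k=f(x_k)-f(x^\star),\qquad A_k=\frac{k(k+1)}2,\qquad\ell_k(R)=b_kR+6LR^2,\qquad\operatorname{Reg}_T=\sum_{k=1}^Tb_k+\|\theta_T\|_*.$$

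## B Reduction and Radius Analysis

### B.1 Basic inequalities

Since $\psi_k'\ge0$, we have $R_k\le|B_{k-1}+k\langle G_k,s_k\rangle|/(12Lk)$. Also $\|s_k\|\le1$, and $\nabla f$ grows at most linearly. By induction, all iterates, gradients and radii have finite second moments. This justifies the expectations below.

**Lemma B.1 (Last-iterate reduction).**

$$A_T\,\mathbb E\Delta_{T+1}\le6LTD^2+\mathbb E\sum_{k=1}^T\big(\ell_k(R_k)-\ell_k(D)\big)+D\,\mathbb E\operatorname{Reg}_T.$$

*Proof.* Write $y_k=x_k-c$ and $u=x^\star-c$. The displacement is $\beta_k(R_ks_k-y_k)$, and star-convexity gives $\langle\nabla f(x_k),u-y_k\rangle\le-\Delta_k$. We have $A_k\beta_k=k$, $A_k(1-\beta_k)=A_{k-1}$ and $A_k\beta_k^2\le2$. Smoothness therefore yields

$$A_k\Delta_{k+1}\le A_{k-1}\Delta_k+k\langle\nabla f(x_k),R_ks_k-u\rangle+2LR_k^2+2L\|y_k\|^2.\tag{3}$$

Here $y_1=0$ and $y_{k+1}=A_k^{-1}\sum_{i\le k}iR_is_i$. By Jensen's inequality and $\sum_{k\ge i}A_k^{-1}=2/i$,

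$$\sum_{k\le T}\|y_k\|^2\le2\sum_{k\le T}R_k^2.$$

The pair $(R_k,s_k)$ is fixed before $G_k'$ is drawn, so $G_k'$ may replace $\nabla f(x_k)$ in expectation. Summing (3) gives

$$A_T\,\mathbb E\Delta_{T+1}\le\mathbb E\Big[\sum_{k\le T}\ell_k(R_k)-\langle\theta_T,u\rangle\Big].$$

Use $-\langle\theta_T,u\rangle\le D\|\theta_T\|_*$, and add and subtract $\sum_k\ell_k(D)$. **Q.E.D.**

### B.2 One-dimensional regret

**Lemma B.2 (Radius regret).** *Let $M=\max_{k\le T}|e_k|/k$. On every trajectory,*

$$\sum_{k=1}^T\big(\ell_k(R_k)-\ell_k(D)\big)\le\frac32\gamma_{T+1}D^2+(3+\log(T+1))\lambda_TD+6M^2\sum_{k=1}^T\frac k{\gamma_k}.$$

*Proof.* Put $F_k=\sum_{i\le k}\ell_i+\psi_{k+1}$ on $[0,\infty)$, so $\min F_0=0$. The radius $R_k$ minimizes $F_{k-1}(R)+\ell_k(R)-e_kR$.

The function $\lambda\log(1+z/\lambda)$ is nondecreasing in both $\lambda\ge0$ and $z\ge0$. Hence $\psi_{k+1}(R)-\psi_k(R)\ge3(\lambda_k-\lambda_{k-1})R$. Let

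$$\mathcal B_k(R)=\psi_k(R)-\psi_k(R_k)-\psi_k'(R_k)(R-R_k).$$

First-order optimality of $R_k$ gives, for all $R\ge0$,

$$F_k(R)\ge F_{k-1}(R_k)+\ell_k(R_k)+Q_k(R),\tag{4}$$

where

$$Q_k(R)=\mathcal B_k(R)+e_k(R-R_k)+3(\lambda_k-\lambda_{k-1})R.$$

If $e_k=0$, then $Q_k\ge0$. We split the other rounds into two types.

*Small errors: $0<|e_k|\le\lambda_{k-1}/2$.* Write $\lambda=\lambda_{k-1}$, $\epsilon=e_k/\lambda$, $r=\lambda/(k\gamma_k)$, $t=R+r$, $t_0=R_k+r$ and $q=(1-\epsilon)t_0/t$. The integral term of $\psi_k$ gives

$$\begin{aligned}\frac{\mathcal B_k(R)+e_k(R-R_k)}\lambda&\ge t\log\frac t{t_0}-t+t_0+\epsilon(t-t_0)\\&=t\big[\log(1-\epsilon)+\epsilon+(q-1-\log q)\big]\ge-t\epsilon^2.\end{aligned}$$

Moreover, $\lambda_k-\lambda=e_k^2/(\lambda_k+\lambda)\ge e_k^2/(3\lambda)$. The terms proportional to $R$ cancel, leaving

$$Q_k\ge-\frac{re_k^2}\lambda\ge-\frac{M^2k}{\gamma_k}.$$

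*Large errors: $k\in\mathcal S:=\{i\le T:|e_i|>\lambda_{i-1}/2\}$.* The quadratic term of $\psi_k$ gives $Q_k\ge-e_k^2/(2\gamma_k)$. For $i\in\mathcal S$ we have $\lambda_i^2\le5e_i^2\le5i^2M^2$. Apply this at the last element of $\mathcal S$ not exceeding $k$, if there is one. For every $k\le T$,

$$\sum_{i\in\mathcal S,\ i\le k}e_i^2\le5k^2M^2\le\sum_{i\le k}10iM^2.$$

Since $1/\gamma_k$ decreases, summation by parts gives

$$\sum_{k\in\mathcal S}\frac{e_k^2}{2\gamma_k}\le5M^2\sum_{k\le T}\frac k{\gamma_k}.$$

Now minimize (4) over $R$ and sum over $k$:

$$\sum_{k\le T}\ell_k(R_k)\le F_T(D)+6M^2\sum_{k\le T}\frac k{\gamma_k}.$$

Finally, $\log(1+(T+1)z)\le\log(T+1)+z$ implies $\psi_{T+1}(D)\le\frac32\gamma_{T+1}D^2+(3+\log(T+1))\lambda_TD$. **Q.E.D.**

### B.3 Finite-time guarantee

**Proposition B.3.** *For each direction rule and every $p\in[2,\infty]$,*

$$\mathbb E\Delta_{T+1}\le\frac{18LD^2}{T^a}+\frac{4(3+\log(T+1))D\nu_2}{\sqrt T}+\frac{D\,\mathbb E\operatorname{Reg}_T}{A_T}+\frac{48\nu_p^2}{aL\,T^{2-a-2/p}}.$$

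*Proof.* Since $|e_k|\le k\|G_k'-G_k\|_*$, we have $\mathbb E\lambda_T\le2\nu_2T^{3/2}$. For finite $p$,

$$\mathbb EM^2\le\Big(\sum_{k\le T}\mathbb E\|G_k'-G_k\|_*^p\Big)^{2/p}\le4\nu_p^2T^{2/p},$$

and the resulting bound is immediate for $p=\infty$. Also

$$\sum_{k\le T}\frac k{\gamma_k}\le\frac{T^a}{aL},\qquad\frac{6LT+\frac32\gamma_{T+1}}{A_T}\le\frac{18L}{T^a}.$$

Insert these estimates into Lemmas B.1 and B.2 and use $A_T\ge T^2/2$. **Q.E.D.**

## C Proofs for the Direction Rules

### C.1 Rule A

**Lemma C.1.** *Let $V_k=\sum_{i\le k}\|\delta_i\|_2^2$. Rule A satisfies $\operatorname{Reg}_T\le(5+16\log(T+1))\rho\sqrt{V_T}$.*

*Proof.* Let $H(s)=\langle m_k,s\rangle+\frac{\eta_k}2\|s\|_2^2$, with minimizer $s^*$ over $\mathbb B$. The ball has Euclidean diameter at most $2\rho$, and $\nabla H$ is $\eta_k$-Lipschitz. The Frank–Wolfe bound (Jaggi, 2013, Theorem 1) gives

$$H(s_k)-H(s^*)\le r_k:=\frac{8\eta_k\rho^2}{k+2}.$$

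Strong convexity gives $H(s)-H(s^*)\ge\frac{\eta_k}2\|s-s^*\|_2^2$ on $\mathbb B$. Applying this at both $s$ and $s_k$ yields

$$H(s)\ge H(s_k)+\frac{\eta_k}4\|s-s_k\|_2^2-2r_k.$$

Put $\Pi_k=\min_{s\in\mathbb B}\{\langle\theta_k,s\rangle+\frac{\eta_{k+1}}2\|s\|_2^2\}$. Because $\theta_k=m_k+\delta_k$ and $\eta_{k+1}\ge\eta_k$,

$$\Pi_k\ge\Pi_{k-1}+b_k-2r_k-\min\big\{\|\delta_k\|_2^2/\eta_k,\ 2\rho\|\delta_k\|_2\big\},$$

where the first entry is infinite if $\eta_k=0$. For $\delta_k\ne0$, the minimum is at most

$$\frac{\sqrt5\,\rho\|\delta_k\|_2^2}{\sqrt{V_k}}\le2\sqrt5\,\rho\big(\sqrt{V_k}-\sqrt{V_{k-1}}\big).$$

Sum over $k$, using $\Pi_0=0$, $\Pi_T\le-\|\theta_T\|_*+\frac12\rho\sqrt{V_T}$ and $\sum_k2r_k\le16\rho\sqrt{V_T}\log(T+1)$. **Q.E.D.**

### C.2 Matrix inequalities for Rule B

For symmetric $Z$, write $|Z|=(Z^2)^{1/2}$ and $\|Z\|_1=\operatorname{tr}|Z|$. We use $\|\widehat X\|_1=2\|X\|_*$ and $\operatorname{tr}(\widehat XW)=2\langle X,W_{12}\rangle$ for symmetric $W$. The symbols $\varepsilon_i$ denote independent uniform signs.

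**Lemma C.2 (The diagonal blocks control $|Z|$).** *Suppose $\Lambda$ commutes with $J$ and $0\prec\alpha I\preceq\Lambda\preceq\alpha'I$. Then $Z=\widehat X+J\Lambda$ is invertible, and*

$$\Lambda\preceq\frac{2+\log(4\alpha'/\alpha)}\pi\,|Z|.$$

*Proof.* The matrix $J\widehat X$ is skew-symmetric, so

$$v^\top\Lambda v=(Jv)^\top Zv\le\|v\|_2\|Zv\|_2.$$

This implies $\|Zv\|_2\ge\alpha\|v\|_2$, then $\alpha\Lambda\preceq Z^2$, and also $2t\Lambda\preceq Z^2+t^2I$ for $t>0$. Hence

$$\Lambda\preceq h(t)(Z^2+t^2I),\qquad h(t)=\min\Big\{\frac1\alpha,\frac1{2t},\frac{\alpha'}{t^2}\Big\}.$$

Invert and integrate, splitting the integral at $\alpha/2$ and $2\alpha'$:

$$|Z|^{-1}=\frac2\pi\int_0^\infty(Z^2+t^2I)^{-1}dt\preceq\frac2\pi\Big(1+\frac12\log\frac{4\alpha'}\alpha\Big)\Lambda^{-1}.$$

Invert once more. **Q.E.D.**

**Lemma C.3 (Total relative growth).** *Suppose $0\prec\alpha I\preceq\Lambda_k\preceq\alpha'I$ for $j\le k\le T+1$. Suppose also that $0\preceq P_k\preceq\Lambda_k$ and $\Lambda_{k+1}\succeq\Lambda_k+P_k$ for $j\le k\le T$. Then*

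$$\sum_{k=j}^T\Lambda_k^{-1/2}P_k\Lambda_k^{-1/2}\preceq\frac2{\pi^2}\Big(4+\log\frac{\alpha'}\alpha\Big)^2I.$$

*Proof.* Let $C_k=\Lambda_k+tI$. The matrix $Q=C_k^{-1/2}P_kC_k^{-1/2}$ lies between $0$ and $I$, so $Q\preceq2(I-(I+Q)^{-1})$. Therefore

$$C_k^{-1}P_kC_k^{-1}\preceq2\big(C_k^{-1}-(C_k+P_k)^{-1}\big)\preceq2\big(C_k^{-1}-C_{k+1}^{-1}\big).$$

Telescoping gives

$$\sum_kC_k^{-1}P_kC_k^{-1}\preceq2\Big(\frac1{\alpha+t}-\frac1{\alpha'+t}\Big)I\preceq2g(t)I,\qquad g(t)=\min\Big\{\frac1\alpha,\frac1t,\frac{\alpha'}{t^2}\Big\}.$$

Use $\Lambda_k^{-1/2}=\pi^{-1}\int_0^\infty t^{-1/2}C_k^{-1}dt$ and Minkowski's inequality. For every unit vector $v$,

$$\Big(\sum_k\|P_k^{1/2}\Lambda_k^{-1/2}v\|_2^2\Big)^{1/2}\le\frac{\sqrt2}\pi\int_0^\infty\sqrt{g(t)/t}\,dt=\frac{\sqrt2}\pi\Big(4+\log\frac{\alpha'}\alpha\Big).$$

**Q.E.D.**

The next statement is the dual form of the noncommutative Khintchine inequality of Lust-Piquard and Pisier (1991). Its constant and proof are due to Haagerup and Musat (2007).

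**Lemma C.4.** *If $X_i,Y_i\in\mathcal E$ and $\sum_i\widehat Y_i^2\preceq I$, then $\sum_i\langle X_i,Y_i\rangle\le\sqrt3\,\mathbb E\|\sum_i\varepsilon_iX_i\|_*$.*

*Proof.* Let $(S_i)$ maximize $\sum_i\operatorname{tr}(\widehat X_iS_i)$ over symmetric tuples with $\sum_iS_i^2\preceq I$. Call the maximum $\mu$, and put $S=\sum_i\varepsilon_iS_i$. Expanding $\mathbb ES^4$ and using

$$S_iS_jS_iS_j+S_jS_iS_jS_i\preceq S_iS_j^2S_i+S_jS_i^2S_j$$

gives $\mathbb ES^4\preceq3I$.

Clip the eigenvalues of $S$ at $\pm\sqrt3/2$, and call the remainder $S'$. Then $(S')^2\preceq S^4/12$, so $\mathbb E(S')^2\preceq I/4$. By Bessel's inequality, the tuple $(2\mathbb E[\varepsilon_iS'])_i$ is feasible. Thus

$$\mu=\mathbb E\operatorname{tr}\Big(S\sum_i\varepsilon_i\widehat X_i\Big)\le\sqrt3\,\mathbb E\Big\|\sum_i\varepsilon_iX_i\Big\|_*+\frac\mu2.$$

Finally, $2\sum_i\langle X_i,Y_i\rangle\le\mu$. **Q.E.D.**

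**Lemma C.5 (Covariance controls the nuclear norm).** *In the spectral geometry, a centered random element $V$ with covariance $\Sigma$ satisfies $(\mathbb E\|V\|_*^2)^{1/2}\le\sqrt{3\pi/2}\,w(\Sigma)$.*

*Proof.* Write $\Sigma=\sum_iX_i\otimes X_i$ with nonzero orthogonal $X_i$. Then $V=\sum_i\xi_iX_i$, where the $\xi_i$ are orthonormal in $L_2$. Let $\nu=(\mathbb E\|V\|_*^2)^{1/2}$, which we may assume positive. Put

$$P=-\frac{\|V\|_*}\nu\,s(V),\qquad Y_i=\mathbb E[\xi_iP].$$

Bessel's inequality gives $\sum_i\widehat Y_i^2\preceq\mathbb E\widehat P^2\preceq I$. By Lemma C.4,

$$\nu=\mathbb E\langle V,P\rangle=\sum_i\langle X_i,Y_i\rangle\le\sqrt3\,\mathbb E\Big\|\sum_i\varepsilon_iX_i\Big\|_*.$$

Jensen's inequality, applied to the magnitudes of standard Gaussian coefficients, bounds the last expectation by $\sqrt{\pi/2}\,w(\Sigma)$. **Q.E.D.**

### C.3 Rule B

**Lemma C.6.** *On every trajectory, Rule B satisfies*

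$$\operatorname{Reg}_T\le5\kappa^{3/2}\,\mathbb E_\varepsilon\Big\|\sum_{k\le T}\varepsilon_k\delta_k\Big\|_*.$$

*Proof.* Write

$$Z_k=\widehat m_k+J\Lambda_k,\qquad Z_k'=Z_k+\widehat\delta_k,\qquad P_k=\frac1\kappa\Lambda_k^{1/2}\widehat Y_k^2\Lambda_k^{1/2},\qquad\Omega_k=\sum_{i\le k}\omega_i.$$

We have

$$2\omega_k=\big(\|Z_k'\|_1-\operatorname{tr}Z_k'W_k\big)+\big(\|Z_k\|_1-\operatorname{tr}Z_kW_k'\big)\ge0.\tag{5}$$

Thus $\Lambda_k$ is positive semidefinite and nondecreasing.

*Step 1: the size of $\Lambda_k$.* We prove by induction that

$$\frac{\Omega_{k-1}}nI\preceq\Lambda_k,\qquad\operatorname{tr}\Lambda_k\le2\Omega_{k-1}.\tag{6}$$

The first inequality follows from the update. For the second, it suffices to show that (6) implies $\operatorname{tr}P_k\le\omega_k$.

If $\Omega_{k-1}=0$, then $\Lambda_k=P_k=0$. Otherwise $\Lambda_k$ has condition number at most $2n$. Since $(2+\log8n)/\pi\le\kappa/2$, Lemma C.2 gives $|Z_k|,|Z_k'|\succeq(2/\kappa)\Lambda_k$. In particular, $W_k^2=(W_k')^2=I$. With $U=W_k'-W_k$, identity (5) becomes

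$$2\omega_k=\tfrac12\operatorname{tr}\big((|Z_k|+|Z_k'|)U^2\big)\ge\frac2\kappa\operatorname{tr}(\Lambda_kU^2)\ge\frac2\kappa\operatorname{tr}(\Lambda_k\widehat Y_k^2)=2\operatorname{tr}P_k.$$

The last inequality holds because $\Lambda_k$ is block diagonal and the diagonal blocks of $U^2$ dominate $Y_kY_k^\top$ and $Y_k^\top Y_k$.

*Step 2: the regret is at most $2\Omega_T$.* Set $Z_0'=\Lambda_0=0$. Since $\operatorname{sign}Z$ is a subgradient of $\|\cdot\|_1$ at $Z$,

$$\begin{aligned}\|Z_k\|_1-\|Z_{k-1}'\|_1&\le-2k\langle G_k,s_k\rangle+\operatorname{tr}(\Lambda_k-\Lambda_{k-1}),\\\|Z_k'\|_1-\|Z_k\|_1&\le-2\langle\delta_k,s_k\rangle+2\omega_k.\end{aligned}$$

Testing $Z_T'$ against $-\widehat{s(\theta_T)}$ gives $\|Z_T'\|_1\ge2\|\theta_T\|_*$. Summing the two inequalities and using (6), we obtain

$$\operatorname{Reg}_T\le\Omega_T+\tfrac12\operatorname{tr}\Lambda_T\le2\Omega_T.$$

*Step 3: the size of $\Omega_T$.* We may assume $\Omega_T>0$. Let $j$ be the first index with $\Omega_j\ge\Omega_T/2$. By (6),

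$$\frac{\Omega_T}{2n}I\preceq\Lambda_k\preceq2\Omega_TI\qquad(j<k\le T+1).$$

Since $\|Y_k\|\le2$ and $\kappa\ge4$, we have $P_k\preceq\Lambda_k$. Apply Lemma C.3 from index $j+1$, and use $\kappa\ge4+\log2$:

$$\sum_{k=j}^T\widehat Y_k^2\preceq\Big(4+\frac{2\kappa}{\pi^2}(\kappa+\log4)^2\Big)I\preceq\frac{\kappa^3}2I.$$

Lemma C.4, with the $Y_k$ rescaled and replaced by zero for $k<j$, now gives

$$\Omega_T\le2\sum_{k=j}^T\langle\delta_k,Y_k\rangle\le\sqrt6\,\kappa^{3/2}\,\mathbb E_\varepsilon\Big\|\sum_{k\le T}\varepsilon_k\delta_k\Big\|_*.$$

Combine this with Step 2 and $2\sqrt6<5$. **Q.E.D.**

### C.4 Rule C

**Lemma C.7.** *If $\zeta(x)\sim\mathcal N(0,\Sigma)$ for all $x$, Rule C satisfies $\mathbb E\operatorname{Reg}_T\le3w(T+1)^{3/2}$.*

*Proof.* Define $\Phi(\theta,t)=\mathbb E\|\theta+t\Gamma\|_*$ for $\Gamma\sim\mathcal N(0,\Sigma)$. This function is $w$-Lipschitz in $t$ and is at least $\|\theta\|_*$. Put

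$$\mu_k=k\nabla f(x_k),\qquad\tau_k^2=(k+k^{3/2})^2+k^3\in[2k^3,5k^3].$$

Let $\mathbb E_k$ condition on the history before round $k$. Under this conditioning, the LMO argument has the law of $\theta_{k-1}+\mu_k+\tau_k\Gamma$. For all $m$ and $\mu$, duality gives $\langle\mu,s(m)\rangle\le\|m-\mu\|_*-\|m\|_*$. Hence

$$\mathbb E_kb_k=\mathbb E_k\langle\mu_k,s_k\rangle\le\Phi(\theta_{k-1},\tau_k)-\Phi(\theta_{k-1}+\mu_k,\tau_k).$$

Covariances of independent Gaussians add, and $\tau_k$ increases. Therefore

$$\begin{aligned}\mathbb E_k\Phi(\theta_k,\tau_{k+1})&=\Phi\Big(\theta_{k-1}+\mu_k,\sqrt{\tau_{k+1}^2+k^2}\Big)\\&\le\Phi(\theta_{k-1}+\mu_k,\tau_k)+w\big(\tau_{k+1}-\tau_k+\tfrac12\sqrt k\big).\end{aligned}$$

Add the two displays and telescope, using $\Phi(0,\tau_1)=w\tau_1$. The result is

$$\mathbb E\operatorname{Reg}_T\le w\big(\tau_{T+1}+\tfrac12T^{3/2}\big)\le3w(T+1)^{3/2}.$$

**Q.E.D.**

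### C.5 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* By Proposition B.3, it remains to bound $\nu_2$ and $\mathbb E\operatorname{Reg}_T$.

For Rule A, use Lemma C.1 together with $\nu_2\le s_\sigma$ and $\mathbb EV_T\le2\sigma^2T^3$.

For Rule B, Lemma C.5 gives $\nu_2\le3w$. Take the signs independent of the trajectory. Then $\sum_k\varepsilon_k\delta_k$ is centered, with covariance

$$2\sum_{k\le T}k^2\,\mathbb E\Sigma(x_k)=2\Big(\sum_{k\le T}k^2\Big)\bar\Sigma\qquad\text{for some }\bar\Sigma\in\mathcal C.$$

Lemmas C.5 and C.6 give $\mathbb E\operatorname{Reg}_T\le5\sqrt{3\pi}\,\kappa^{3/2}wT^{3/2}$. Since $n\ge2$, we have $\kappa=O(\log n)$.

For Rule C, use Lemma C.7. The Gaussian Poincaré inequality gives

$$\nu_2^2\le w^2+\sup_{x\in\mathbb B}\mathbb E\langle\Gamma,x\rangle^2\le(1+\pi/2)w^2.$$

**Q.E.D.**

*Proof of Corollary 3.2.* Run Rule A for $T=\lfloor\sqrt{N/2}\rfloor$ rounds with $a=2b$. Let each $G_k$ and $G_k'$ average $T$ oracle calls. This uses $2T^2\le N$ gradients and $T(T+1)/2\le N$ LMO calls. Apply (2) with $p=2$ and with $s_\sigma/\sqrt T$ in place of $s_\sigma$. **Q.E.D.**

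## D Proofs of the Lower Bounds

We translate so that $c=0$.

### D.1 Proof of Theorem 4.1

Put $r=D/2$, $r'=r/\rho'$ and $L_2=L/\rho^2$. Define

$$\phi(x)=\frac{L_2}2\operatorname{dist}_2(x,r\mathbb B)^2,\qquad f_\mu(x)=\phi(x)-\langle\mu,x\rangle.$$

The function $f_\mu$ is convex and $L_2$-smooth in the Euclidean norm, hence $L$-smooth in $\|\cdot\|$. Its minimum is $-\phi^*(\mu)$, where

$$\phi^*(\mu)=r\|\mu\|_*+\frac{\|\mu\|_2^2}{2L_2}.$$

The minimum is attained at $-rs(\mu)+\mu/L_2$. This point has norm at most $D$ when $\mu\in\mathcal G:=\{\mu:\|\mu\|_2\le L_2r'\}$.

Move the method's output toward its Euclidean projection onto $r\mathbb B$ until its distance from that set is at most $r'$. Call the result $\tilde x$. For $\mu\in\mathcal G$ this does not increase $f_\mu$, because $\phi$ decreases at rate at least $L_2r'$ along the way.

Draw $\mu\sim\mathcal N(0,\Sigma/N)$. Since $\nabla\phi$ is known, the oracle replies amount to $N$ independent observations from $\mathcal N(\mu,\Sigma)$. The posterior mean $\bar\mu$ is half their average, so $\bar\mu\sim\mathcal N(0,\Sigma/(2N))$. Conditioning on the observations and the method's randomness gives

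$$\mathbb E[f_\mu(\tilde x)-\min f_\mu]\ge\mathbb E\phi^*(\mu)-\mathbb E\phi^*(\bar\mu)\ge\Big(1-\frac1{\sqrt2}\Big)\frac{rw(\Sigma)}{\sqrt N}\ge\frac{Dw(\Sigma)}{7\sqrt N}.$$

For $\mu\notin\mathcal G$, we have $r'<\|\mu\|_2/L_2$. Since $\rho\rho'\ge1$, the gap at $\tilde x$ is then at most

$$\frac{L_2(r')^2}2+2r\|\mu\|_*+r'\|\mu\|_2+\frac{\|\mu\|_2^2}{2L_2}\le\frac{4\rho\rho'\|\mu\|_2^2}{L_2}.$$

These values of $\mu$ contribute at most $4\rho^3\rho'\operatorname{tr}\Sigma/(LN)$ to the expectation. The remaining contribution is at most the method's worst-case error over $\mathcal G$. **Q.E.D.**

### D.2 Proof of Theorem 4.2

Put $\epsilon=\nu/(4N^{1-1/p})$ and $D_0=K\epsilon/(2L)$. Let $h$ be the Huber function with $h(0)=0$ and

$$h'(t)=\max\{-\epsilon,\min\{Lt,\epsilon\}\}.$$

Choose $v$ with $\|v\|_*=1$, and define

$$f_0(x)=h(\langle v,x\rangle-D_0),\qquad f_1(x)=h(\langle v,x\rangle).$$

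Both functions are convex and $L$-smooth with minimum zero. Their nearest minimizers are at distances $D_0$ and $0$, respectively. Since $h(t)\ge\epsilon|t|-\epsilon^2/(2L)$, we have $f_0+f_1\ge\epsilon D_0-\epsilon^2/L$ everywhere.

Let $\hat x$ be the method's output when it receives exact gradients of $f_0$. The hypothesis and $K\ge8$ give

$$\mathbb Ef_1(\hat x)\ge\epsilon D_0-\frac{\epsilon^2}L-\frac{LD_0^2}K=\frac{\epsilon^2}L\Big(\frac K4-1\Big)\ge\frac{K\epsilon^2}{8L}.$$

Now equip $f_1$ with the oracle

$$g(x)=\nabla f_0(x)+\frac\xi q\big(\nabla f_1(x)-\nabla f_0(x)\big),\qquad\xi\sim\operatorname{Bernoulli}(q),\quad q=\frac1{2N}.$$

This oracle is unbiased, and its noise has dual norm at most $2\epsilon|\xi/q-1|$. Since $\|\xi/q-1\|_{L_p}\le2N^{1-1/p}$, we have $\nu_p\le\nu$.

With probability at least $1/2$, all $N$ Bernoulli variables vanish. On that event the method receives exactly the gradients of $f_0$. Its expected suboptimality on $f_1$ is therefore at least

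$$\frac{K\epsilon^2}{16L}=\frac{K\nu^2}{256\,L\,N^{2-2/p}}.$$

**Q.E.D.**
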